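# A Short Proof of Neyman-Orthogonality for Q-Function Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing treatments for an individual over time requires the $Q$-function of a policy that was not followed in the data. The DRQ-learner of Javurek et al. (2026) estimates this function by minimizing a loss, and their main theorem states that the loss is Neyman-orthogonal. Their proof differentiates in one nuisance at a time, and their error bound needs a further second-order expansion. We replace both arguments with one exact identity, obtained from a telescoping sum and two conditional means. The identity gives (1) Neyman-orthogonality in all nuisances jointly, (2) a quasi-oracle bound with explicit constants, and (3) double robustness. It covers discrete and continuous state spaces and restricted model classes. We also show that the printed exponents in the quasi-oracle bound are incorrect and that ours are sharp.

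## 1 Introduction

In sequential decision problems such as dosing, the $Q$-function gives the long-run outcome of an action for an individual in a given state. Learning it from observational data involves nuisance functions, whose errors can pass directly into the final estimate. A Neyman-orthogonal loss removes this effect to first order.

Javurek et al. (2026), henceforth *the source*, constructed such a loss for Markov decision processes (MDPs). To verify orthogonality, they compute three mixed Gateaux derivatives and cancel the last through a distributional identity for discounted occupancies (their Appendix D.2). Their error bound requires a functional Taylor expansion and two $3\times3$ Hessians (Appendix D.3). A separate argument identifies the minimizer (Appendix D.5).

Here we evaluate the loss exactly at arbitrary nuisances. Up to an additive constant, it equals

$$2\,\big\|g-Q-(\hat K-K)b\big\|_2^2 ,$$

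where $b$ is the Bellman residual of the first-stage estimate, $K$ sums a function along discounted trajectories, and $\hat K$ is its estimate. The bias is thus a product of two factors, each of which vanishes at the truth.

We make three **contributions**:

- ***A shorter proof.*** We prove the source's main result, its Theorem 1, in full. We differentiate no weights and use no influence function or occupancy balance equation.
- ***One argument for all guarantees.*** The same identity identifies the minimizer and yields the quasi-oracle bound and double robustness.
- ***A correction.*** The companion bound in the source's Theorem 2 is false as printed. We give a counterexample and prove the bound with the right exponents.

## 2 Related work

Our argument draws on two lines of research: (1) orthogonal learning with pseudo-outcomes and (2) doubly robust off-policy evaluation.

**Orthogonal learning and pseudo-outcomes:** We take the definition of orthogonality and the strong-convexity step in Theorem 2 from Foster and Syrgkanis (2023). Analyzing a two-stage learner through the conditional bias of its pseudo-outcome is the approach of Kennedy (2023). A bias of product form is known as mixed bias (Rotnitzky et al., 2021), and it is known to be stronger than orthogonality (e.g., Ghassami et al., 2022).

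**Doubly robust off-policy evaluation:** For the scalar policy value, Tang et al. (2020) express the bias as the mean of a density-ratio error times a Bellman residual. See also Kallus and Uehara (2022) and van der Laan and Kallus (2026, Theorem S2). Our identity is a function-valued version of this formula, with an estimated behavioral policy. The closest work is Shi et al. (2021), who debias the $Q$-function pointwise and bound its $L^1$ bias by a product of rates. As the source notes, their update corresponds to the DRQ-learner for discrete states and an unrestricted model class. In numerical analysis, applying an approximate inverse to a residual is called defect correction (Stetter, 1978).

**Research gap:** These ideas are established, but we know of no proof for the DRQ loss other than the source's. What we add is the exact reduction of that loss to a product bias on general state spaces, and the short proofs that follow from it.

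## 3 Problem formulation

**Notation:** The state space may be discrete or continuous, and the action space is countable. We write $x=(s,a)$ and $x'=(s',a')$. Let $p_b$ be the state distribution of the data, $\pi_b$ the behavioral policy, and $\pi_e$ the evaluation policy. Inner products and norms $\|\cdot\|_p$ are taken under $\mu=p_b\pi_e$, or under $p_b\otimes\mu$ for functions of $(s',x)$. Identities between functions hold almost everywhere.

**Data-generating process:** We observe transitions $O'=(S',A',R',\tilde S')$ of a time-invariant MDP with discount $\gamma\in(0,1)$, where $S'\sim p_b$ and $A'\sim\pi_b(\cdot\mid S')$. We assume that $\pi_b>0$ wherever $\pi_e>0$. Terms with weight $\pi_e=0$ are read as zero.

**Key quantities:** The target and the density ratio are

$$Q(x)=\mathbb E_{\pi_e}\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,(S_0,A_0)=x\Big],\qquad w(s'\mid x)=\frac{\sum_{t\ge1}\gamma^t\,p_e\big(S_t=s'\mid (S_0,A_0)=x\big)}{p_b(s')}. \tag{1}$$

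Here $p_e$ is the law of the trajectory under $\pi_e$. We assume that the density ratio exists and that the expectation defining $Q$ converges absolutely, as it does for bounded rewards. The source's displayed definition of $w$ omits the factor $\gamma^t$, which would give it infinite mass. Equation (1) is the version used in its Appendix D.1.

Let $Pf(x)=\mathbb E_{\pi_e}[f(S_1,A_1)\mid(S_0,A_0)=x]$. Since $A_t\sim\pi_e(\cdot\mid S_t)$ for $t\ge1$, the definition of $w$ says that

$$Kf(x):=\sum_{t\ge0}\gamma^tP^tf(x)=f(x)+\int w(s'\mid x)f(x')\,\mu(dx') \tag{2}$$

whenever $f\ge0$ or $K|f|(x)<\infty$.

### 3.1 The DRQ loss

**Objective:** The true nuisances are $\eta=(\pi_b,w,Q)$. Fix a candidate $\hat\eta=(\hat\pi_b,\hat w,\hat Q)$, such as a first-stage estimate from a separate sample, where $\hat\pi_b$ is a policy that is positive wherever $\pi_e$ is. Its temporal-difference error is

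$$\hat\delta=R'+\gamma\sum_{\tilde a}\pi_e(\tilde a\mid\tilde S')\hat Q(\tilde S',\tilde a)-\hat Q(S',A').$$

The source's pseudo-outcomes are

$$\hat\phi_1=\hat Q(S',a)+2\,\frac{\mathbb 1(A'=a)}{\hat\pi_b(A'\mid S')}\,\hat\delta,\qquad \hat\phi_2=\hat Q(s,a)+2\,\frac{\pi_e(A'\mid S')}{\hat\pi_b(A'\mid S')}\,\hat w(S'\mid s,a)\,\hat\delta .$$

With $s\sim p_b$ independent of $O'$, its loss $L^3_{\pi_e}$ is

$$L(\hat\eta,g)=\mathbb E\sum_a\pi_e(a\mid S')\big(\hat\phi_1-g(S',a)\big)^2+\mathbb E\sum_a\pi_e(a\mid s)\big(\hat\phi_2-g(s,a)\big)^2 . \tag{3}$$

**Regularity:** The source leaves integrability implicit. We call $\hat\eta$ *admissible* if

$$L(\hat\eta,0)<\infty\qquad\text{and}\qquad K|\hat Q|\in L^2(\mu),$$

and we assume that $\eta$ is admissible. The first condition says only that the loss is finite. The second holds for every bounded $\hat Q$, which is the setting of the source's Appendix D.4. If $\|w\|_2<\infty$, it holds for every $\hat Q\in L^2(\mu)$ by Cauchy–Schwarz.

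## 4 A roadmap to the proof

The argument has three steps. ① We express the error of $\hat Q$ through its Bellman residual. ② We show that the loss corrects this error with an estimate of $K$. ③ We read off the guarantees in Section 5.

### 4.1 Why the residual determines the plug-in error

The Bellman residual of $\hat Q$ is $b(x)=\mathbb E[\hat\delta\mid(S',A')=x]$.

**Lemma 1** (***Telescoping***). *For admissible $\hat\eta$, we have $b=(I-\gamma P)(Q-\hat Q)$ and $Q=\hat Q+Kb$.*

*Proof.* This is shown in Appendix A.1. ∎

### 4.2 What the loss estimates

Put $u=\pi_b/\hat\pi_b$, and define the estimated counterpart of (2) by

$$\hat Kf(x)=u(x)f(x)+\int\hat w(s'\mid x)\,u(x')f(x')\,\mu(dx'). \tag{4}$$

At the true nuisances, $\hat K=K$. The first pseudo-outcome supplies the first term of $\hat Kb$, and the second supplies the integral. Each carries a factor 2 because the loss averages the two regressions.

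**Lemma 2** (***Exact form of the loss***). *For admissible $\hat\eta$ and all $g\in L^2(\mu)$,*

$$L(\hat\eta,g)=2\,\|g-Q-B(\hat\eta)\|_2^2+c(\hat\eta),\qquad B(\hat\eta)=(\hat K-K)\,b, \tag{5}$$

*where $c(\hat\eta)$ does not depend on $g$.*

*Proof.* This is shown in Appendix A.1. ∎

At $\hat\eta=\eta$ we have $b=0$, so $Q$ minimizes the oracle loss.

## 5 Theoretical results

The first result is the main theorem of the source.

**Theorem 1** (***Neyman-orthogonality***). *The loss (3) is Neyman-orthogonal with respect to $\eta=(\pi_b,w,Q)$. That is, if $\eta_\tau=(1-\tau)\eta+\tau\hat\eta$ is admissible for $0\le\tau\le1$, then for all $g,h\in L^2(\mu)$,*

$$D_\eta D_gL(\eta,g)[h,\hat\eta-\eta]:=\frac{d}{d\tau}\,D_gL(\eta_\tau,g)[h]\,\Big|_{\tau=0}=0 .$$

*Proof.* Along the path the residual is $\tau b$, so $B(\eta_\tau)=\tau(K_\tau-K)b$, where $K_\tau$ is (4) at $\eta_\tau$. This is $o(\tau)$ because $K_\tau b\to Kb$. Appendix A.2 justifies the limit. ∎

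The theorem holds at every $g$, and hence at the oracle minimizer over any model class. It needs no uniform overlap bound and no upper bound on $w$.

For the error bound, let $\mathcal G\subseteq L^2(\mu)$ and let $g^*$ minimize $L(\eta,\cdot)$ over $\mathcal G$. Like the source's Appendix D.3, we use the first-order condition

$$D_gL(\eta,g^*)[g-g^*]=4\langle g^*-Q,\;g-g^*\rangle\ge0\qquad\text{for all }g\in\mathcal G. \tag{6}$$

It holds whenever $\mathcal G$ is convex or contains $Q$. The source absorbs inverse propensities and $w$ into its constants, and we make this dependence explicit. Write $\Delta\pi_b=\hat\pi_b-\pi_b$, and likewise $\Delta w$ and $\Delta Q$.

**Theorem 2** (***Quasi-oracle efficiency***). *Assume (6) and $\kappa:=1+\|w\|_4<\infty$. Let $\hat\eta$ be admissible with $\hat\pi_b\ge\varepsilon>0$ $\mu$-almost everywhere. For $\hat g\in\mathcal G$, put $R_g=L(\hat\eta,\hat g)-L(\hat\eta,g^*)$. Then*

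$$\|\hat g-g^*\|_2^2\le R_g+\frac{8\kappa^4}{\varepsilon^2}\Big(\|\Delta\pi_b\|_4^2\,\|\Delta Q\|_4^2+\|\Delta w\|_2^2\,\|\Delta Q\|_2^2\Big). \tag{7}$$

*If $\hat g$ minimizes $L(\hat\eta,\cdot)$ over $\mathcal G$, then $R_g\le0$ and this term can be dropped.*

**Corollary 1** (***Double robustness***). *In Theorem 2, take a sequence of candidates with a common $\varepsilon$ and with $\|\Delta Q\|_4$ and $\|\Delta w\|_2$ bounded. The corresponding minimizers satisfy $\|\hat g-g^*\|_2\to0$ if either $\|\Delta Q\|_2\to0$ or $\|\Delta\pi_b\|_2+\|\Delta w\|_2\to0$.*

*Proof.* Appendix A.3 derives both statements from Lemma 2. ∎

*Remark:* Writing $\Delta^2k=(\Delta k)^2$, we have $\|\Delta k\|_2^2\le\|\Delta k\|_4^2=\|\Delta^2k\|_2$. For the minimizer, (7) therefore implies

$$\|\hat g-g^*\|_2^2\lesssim\|\Delta^2\pi_b\|_2\,\|\Delta^2Q\|_2+\|\Delta^2w\|_2\,\|\Delta^2Q\|_2 . \tag{8}$$

The source prints (8) with each norm on the right squared. That inequality fails in a one-state MDP (Appendix B.1). One could instead read its $\Delta^2$ as a misprint for $\Delta$, which gives (7) with $L^2$ norms throughout. On a fixed finite state-action space, this reading follows from (7) by equivalence of norms. On continuous state spaces it can fail (Appendix B.2). Neither issue affects Theorem 1.

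**Conclusion:** Minimizing the DRQ loss projects $\hat Q+\hat Kb$ onto the model class, whereas the target is $\hat Q+Kb$. All three guarantees follow from the product form of the difference.

## Appendix A: Proofs

No result from the references is used below. Sections A.1 and A.2 form the complete proof of the main theorem.

### A.1 Exact form of the loss

*Proof of Lemma 1.* Conditioning on the first transition in (1) shows that $Q$ has Bellman residual zero. Subtracting this from the residual of $\hat Q$ gives $b=(I-\gamma P)f$, where $f=Q-\hat Q$. Hence

$$Kb=\sum_{t\ge0}\big(\gamma^tP^tf-\gamma^{t+1}P^{t+1}f\big)=f .$$

The series converges absolutely because $K|f|\in L^2(\mu)$ by admissibility. Taking absolute values term by term also gives $K|b|\le2K|f|\in L^2(\mu)$. ∎

*Proof of Lemma 2.* Read each sum over $a$ in (3) as a fresh draw from $\pi_e$. Then

$$L(\hat\eta,g)=\sum_{i=1}^2\mathbb E\big(\hat\phi_i-g(X_i)\big)^2,$$

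where $X_1=(S',a)$ and $X_2=(s,a)$ both have law $\mu$.

Given $X_1=x$, the event $A'=a$ has probability $\pi_b(a\mid s)$, and on this event $\hat\delta$ has mean $b(x)$. Therefore

$$\mathbb E[\hat\phi_1\mid X_1=x]=\hat Q(x)+2\,u(x)b(x).$$

Next, $X_2$ is independent of $O'$, and weighting the law $p_b\pi_b$ of $(S',A')$ by $\pi_e/\hat\pi_b$ gives the measure $u\mu$. Therefore

$$\mathbb E[\hat\phi_2\mid X_2=x]=\hat Q(x)+2\int\hat w(s'\mid x)\,u(x')b(x')\,\mu(dx').$$

To check integrability, let $|\hat K|$ denote (4) with $|\hat w|$ in place of $\hat w$. The same two computations with absolute values give $2|\hat K||b|\le\sum_i\mathbb E\big[\,|\hat\phi_i-\hat Q(X_i)|\;\big|\;X_i=\cdot\,\big]$. So $|\hat K||b|\in L^2(\mu)$ by admissibility.

The two conditional means average to $\hat Q+\hat Kb$, which equals $Q+B(\hat\eta)$ by Lemma 1. Expanding the squares gives

$$L(\hat\eta,g)=L(\hat\eta,0)-4\langle g,\;Q+B(\hat\eta)\rangle+2\|g\|_2^2,$$

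which is (5). ∎

### A.2 Neyman-orthogonality

*Proof of Theorem 1.* By Lemma 2,

$$D_gL(\eta_\tau,g)[h]=4\langle g-Q-B(\eta_\tau),\,h\rangle .$$

By Lemma 1, the residual at $\eta_\tau$ is $\tau b$. Hence

$$\frac{D_gL(\eta_\tau,g)[h]-D_gL(\eta,g)[h]}{\tau}=-4\,\langle K_\tau b-Kb,\;h\rangle . \tag{9}$$

The two weights of $K_\tau$ in (4), namely $u_\tau$ and $w_\tau u_\tau$, are ratios of affine functions of $\tau$ with a positive denominator. They are therefore continuous and monotone on $[0,1]$. So they converge pointwise to the weights $1$ and $w$ of $K$ as $\tau\downarrow0$, and

$$u_\tau\le1+u,\qquad |w_\tau u_\tau|\le w+|\hat w|u .$$

By Section A.1, $K|b|+|\hat K||b|\in L^2(\mu)$. Dominated convergence, first in $x'$ and then in $x$, gives $K_\tau b\to Kb$ in $L^2(\mu)$. Thus (9) tends to zero.

If the path is also admissible for small $\tau<0$, the same argument in the opposite direction gives the two-sided derivative. ∎

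### A.3 Quasi-oracle efficiency and double robustness

*Proof of Theorem 2.* Put $h=\hat g-g^*$ and $B=B(\hat\eta)$. By (5), (6), and the inequality $4\langle h,B\rangle\le\|h\|_2^2+4\|B\|_2^2$,

$$R_g=2\|h\|_2^2+4\langle h,g^*-Q\rangle-4\langle h,B\rangle\ge\|h\|_2^2-4\|B\|_2^2 . \tag{10}$$

It remains to bound $B$. By (2) and (4),

$$B=K\big((u-1)b\big)+\int\Delta w(s'\mid\cdot)\,u(x')b(x')\,\mu(dx'),$$

where $|u-1|\le|\Delta\pi_b|/\varepsilon$ and $u\le1/\varepsilon$.

Cauchy–Schwarz in (2) and monotonicity of $L^p$ norms give $\|Kf\|_p\le\kappa\|f\|_p$ for $p\in\{2,4\}$. Lemma 1 gives $|b|\le(I+\gamma P)|\Delta Q|\le K|\Delta Q|$, so $\|b\|_p\le\kappa\|\Delta Q\|_p$. Applying Cauchy–Schwarz to the integral and then to the product $\Delta\pi_b\,b$, we obtain

$$\varepsilon\|B\|_2\le\kappa\|\Delta\pi_b\,b\|_2+\|\Delta w\|_2\|b\|_2\le\kappa^2\big(\|\Delta\pi_b\|_4\|\Delta Q\|_4+\|\Delta w\|_2\|\Delta Q\|_2\big). \tag{11}$$

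Squaring (11) and substituting into (10) proves (7). ∎

*Proof of Corollary 1.* By (10), it suffices to show that $\|B\|_2\to0$. Note that $|\Delta\pi_b|\le1$. In the first case, $\|b\|_2\to0$, so the middle expression in (11) tends to zero. In the second case, $\|\Delta\pi_b\|_4^4\le\|\Delta\pi_b\|_2^2\to0$, so the last expression tends to zero. ∎

## Appendix B: Sharpness of the quasi-oracle bound

Both examples have zero rewards and $\mathcal G=L^2(\mu)$. Thus $g^*=Q=0$, and $\hat g=B(\hat\eta)$ by Lemma 2. The nuisances are uniformly bounded, all propensities are at least $1/4$, and we let $\theta\downarrow0$.

### B.1 The exponents

Take one state and one action, so that $w=\gamma/(1-\gamma)$. Let $\hat Q=\theta$ and $\hat w=w+\theta$. Then $b=-(1-\gamma)\theta$ and $B=\theta b$, so

$$\|\hat g-g^*\|_2^2=(1-\gamma)^2\theta^4 .$$

This matches the order of (7) and (8). The right-hand side printed in the source equals $\theta^8$, so no constant makes that inequality hold.

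### B.2 The norms

Draw all states independently and uniformly from $[0,1]$. Take two actions with $\pi_b=\pi_e=(\tfrac12,\tfrac12)$, and let $\hat w=w$. For $s\le\theta$, set $\hat\pi_b(\cdot\mid s)=(\tfrac14,\tfrac34)$ and $\hat Q(s,\cdot)=(-1,1)$. Use the true nuisances elsewhere.

Then $P\hat Q=0$ and $b=-\hat Q$. So $(u-1)b$ equals $(1,\tfrac13)$ for $s\le\theta$ and vanishes elsewhere. Since $Kf\ge f$ for $f\ge0$,

$$\|\hat g-g^*\|_2^2=\big\|K\big((u-1)b\big)\big\|_2^2\ge\tfrac59\,\theta,\qquad\text{whereas}\qquad\|\Delta\pi_b\|_p^2\,\|\Delta Q\|_p^2=\tfrac1{16}\,\theta^{4/p}.$$

Hence the pair of $L^4$ norms in (7) cannot be replaced by $L^p$ norms for any $p<4$.
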